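# Sharp Cluster Size Conditions for Penalized Quasi-Likelihood with Crossed Random Intercepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized quasi-likelihood is usually justified by the principle that it is consistent once all clusters are large. We determine how large they must be when the random effects are crossed in an arbitrary pattern. We consider logistic and Poisson models with random intercepts, given working variances and bounded nondegenerate covariates. Cluster sizes are equal within each set of random effects, and any two clusters share boundedly many observations. Let $N$ be the sample size, $m$ the smallest of the sets' cluster sizes and $m_2$ the second largest. Suppose the random effects are bounded and $m/\log N\to\infty$. With two sets, all fixed and random effects are estimated uniformly at rate $(\log N/m)^{1/2}$, with no assumption on connectivity. With three or more sets, the fixed effects are consistent if $m_2=o(m^2)$, and the random effects are uniformly consistent if $N=o(m^3)$. Both conditions are sharp: there are logistic counterexamples with either ratio below any given constant, even when the true variances are used. The results extend to normal random effects, with subpolynomial factors in the lower bound on $m$ and in the uniform rates. Finally, a penalty proportional to cluster size removes the condition on $m_2$ and gives consistent joint selection from a single fit.

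**Keywords:** crossed random effects; fixed effects; model selection; penalized quasi-likelihood; uniform consistency

## 1 Introduction

Crossed random effects arise when each observation is classified in several ways, such as by examinee, item and rater. The marginal likelihood is then a single integral over all the random effects. Penalized quasi-likelihood (Breslow and Clayton, 1993) replaces this integral by a concave maximization, and is one of the few methods that scale to large crossed designs (Ghosh et al., 2022). This article asks for which designs the resulting estimates are consistent.

With small clusters the method is biased (Breslow and Lin, 1995). With growing clusters, consistency has been studied by Jiang et al. (2001), Vonesh et al. (2002) and Hui et al. (2017), and Ning et al. (2024) give distribution theory for independent clusters. Our starting point is Hui (2021), who builds an information criterion on a consistency theorem for any fixed number of sets of random effects. That theorem lets the cluster sizes grow arbitrarily slowly, and at unrelated rates in different sets. Its examples are single-level and nested, but its conditions do not restrict how the sets are crossed.

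Much less is known once the crossing is irregular. Jiang (2013) and Bellio et al. (2023) study maximum and composite likelihood for two crossed sets. When the effects are treated as fixed, a two-set design is a graph, and accuracy depends on how well that graph is connected; see Jochmans and Weidner (2019) for linear models. For the closely related Bradley–Terry model, uniform error bounds on general graphs were obtained by Chen (2023) and Yang et al. (2024). Recently Yang and Ma (2026) bounded the error by the inverse square root of the algebraic connectivity, up to logarithmic and dynamic-range factors; see also Han et al. (2026). Bounds of this kind are uninformative for disconnected or weakly connected designs, and do not cover a third set.

We study logistic and Poisson random intercept models, and find a sharp difference between two sets and three. Our main setting has equal cluster sizes within each set, bounded overlap between clusters, and cluster sizes exceeding a logarithmic threshold, or a subpolynomial one for normal effects. With two sets, penalized quasi-likelihood is uniformly consistent for every such design, connected or not. With three sets it need not be consistent even for the fixed effects, although every cluster size grows like a power of the sample size. We find the growth conditions that restore consistency over all designs, and show by explicit examples that they cannot be weakened. In particular, Theorem 1 of Hui (2021) does not hold for all designs its conditions allow. We then show that rescaling the penalty restores consistency of the fixed effects and variances for any number of sets, and use this for joint selection.

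## 2 Generalized Linear Mixed Models

There are $N$ observations and a fixed number $J\ge2$ of sets of random intercepts. Set $j$ partitions the observations into $n_j$ clusters, with $N\times n_j$ indicator matrix $Z_j$. We write $Z=(Z_1,\ldots,Z_J)$ and $p_R=\sum_jn_j$, and identify a cluster $u$ with the observations it contains. The matrix $X$ has a fixed number $p_F$ of columns. Both $X$ and $Z$ are nonrandom.

The true linear predictor is $\eta=X\beta_0+Zb_0$, where $\beta_0$ is fixed. The entries of $b_0=(b_{01}^\top,\ldots,b_{0J}^\top)^\top$ are independent. Those of set $j$ have a fixed distribution with mean zero and variance $\sigma_j^2\ge0$. Given $b_0$, the responses $y_i$ are independent, and are either Bernoulli with logit link or Poisson with log link. We write $a(\cdot)$ for the cumulant function and $\mu=a'$.

**Example 1. Two-way layouts with empty cells:** *Customers rate products, and each pair occurs at most once. The design is a bipartite graph. It may have many components, or consist of communities joined by a few ratings.*

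**Example 2. Chain-linked designs:** *Items and raters are divided into groups arranged alternately along a chain, and each group of raters scores the two neighbouring groups of items. Examinees form a third set with much smaller clusters. One of our counterexamples has this form.*

## 3 Penalized Quasi-Likelihood Estimation

### 3.1 Set-up

Given working variances $\lambda_1^{-1},\ldots,\lambda_J^{-1}$, the estimates $(\hat\beta,\hat b)$ maximize

$$
\ell_{\rm Q}(\beta,b)=\sum_{i=1}^N\big[y_i(X\beta+Zb)_i-a\{(X\beta+Zb)_i\}\big]-\frac12\sum_{j=1}^J\lambda_j\|b_j\|^2. \tag{1}
$$

Throughout Section 3 the $\lambda_j$ are fixed positive constants. Let $P_1$ and $P_Z$ be the orthogonal projections onto the column spaces of $Z_1$ and $Z$. We use the following conditions.

**(C1)** Every cluster of set $j$ has $m_j$ observations, where $m_1\ge\cdots\ge m_J=m$. Two distinct clusters share at most $K$ observations, for a fixed $K$.

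**(C2)** We have $X=(X_1,X_2,X_3)$, where $X_1=Z_1A_1$ and $X_2=ZA_2$, and the entries of $A_1$, $A_2$ and $X_3$ are uniformly bounded. The eigenvalues of $N^{-1}X_1^\top X_1$, $N^{-1}X_2^\top(I-P_1)X_2$ and $N^{-1}X_3^\top(I-P_Z)X_3$ are bounded away from zero. Any block may be absent.

**(C3)** Either (a) the random effects are bounded and $m/\log N\to\infty$, or (b) they are normal and $\log m/(\log N)^{1/2}\to\infty$.

Condition (C1) excludes nesting, but says nothing else about which clusters meet. In (C2), $X_1$ holds the intercept and covariates measured on the first set, $X_2$ holds other cluster-level covariates, and $X_3$ holds observation-level covariates. Condition (C3) holds whenever $m$ grows like a positive power of $N$.

We write $\kappa$ for a constant under (C3a), and for $\exp\{C(\log N)^{1/2}\}=N^{o(1)}$, with $C$ a constant, under (C3b). This factor accounts for the most extreme normal effects. In every result below, the maximizer of (1) exists and is unique with probability tending to one.

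### 3.2 Estimation Consistency for Two Sets

**Theorem 1.** *Let $J=2$. Under Conditions (C1)–(C3),*

$$
\|\hat\beta-\beta_0\|+\|\hat b-b_0\|_\infty=O_p\{\kappa(\log N/m)^{1/2}\}.
$$

Proofs are in the Supplementary Material below. For bounded effects, this is the rate obtained when each random effect is estimated with all other coefficients known. No pattern of crossing makes it worse.

If the fixed effects are known, Condition (C1) can be dropped. Cluster sizes may then be unequal, and the sets may be crossed, nested or anything in between. Let $R$ be the largest diagonal entry of $(Z^\top Z+I)^{-1}$.

**Theorem 2.** *Let $J=2$ and let $Z$ be arbitrary. Suppose the random effects are bounded and $X\beta_0$ is a known offset with uniformly bounded entries, so that (1) is maximized over $b$ only. If $R\log^2N\to0$, then $\|\hat b-b_0\|_\infty=O_p(R^{1/2}\log N)$.*

To interpret this, suppose the effects have smooth densities that vanish at the ends of their support and have finite Fisher information. The van Trees inequality (Gill and Levit, 1995) bounds the mean squared error matrix of any predictor below by the inverse of the expected information plus the prior information. Some effect therefore has root mean squared error at least a constant times $R^{1/2}$. The rate in Theorem 2 is within a factor $\log N$ of this bound, design by design.

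### 3.3 Estimation Consistency for Three or More Sets

**Theorem 3.** *Let $J\ge2$. Under Conditions (C1)–(C3),*

$$
\|\hat\beta-\beta_0\|+\max_jn_j^{-1}\|\hat b_j-b_{0j}\|_1=O_p(m_2^{1/2}/m),
$$

$$
\|\hat b-b_0\|_\infty=O_p\big[\kappa\{(\log N/m)^{1/2}+(N/m^3)^{1/2}+N/m^3\}\big].
$$

Thus the fixed effects are consistent if $m_2=o(m^2)$, which is automatic when $J=2$. The random effects are uniformly consistent if $N=o(m^3)$ under (C3a), or if $m\ge N^{1/3+\epsilon}$ for some $\epsilon>0$ under (C3b). The next result shows that, once $J\ge3$, neither $o(\cdot)$ can be replaced by a small constant.

**Theorem 4.** *Let $J\ge3$ and $c_0>0$. Let $G$ be a standard normal variable, or a bounded variable with mean zero and variance one. Suppose all random effects are distributed as $\sigma G$, and the true variances are used, so that $\lambda_j=\sigma^{-2}$. If the constant $\sigma>0$ is small enough, each of the following holds for some $c>0$ and some sequence of logistic models satisfying (C1)–(C3) with $K=4$.*

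*(a) We have $m_2\le c_0m^2$ and $m\asymp N^{1/5}$, and a fixed effect whose true value is zero satisfies $\liminf{\rm pr}(|\hat\beta_k|>c)>0$.*

*(b) We have $m_1=\cdots=m_J$ and $N\le c_0m^3$, and $\liminf{\rm pr}(\|\hat b-b_0\|_\infty>c)>0$.*

With normal $G$, part (a) satisfies the conditions of Theorem 1 of Hui (2021) and contradicts its conclusion. It does not bear on the single-level and nested examples of that article.

The mechanism is as follows. Estimating effects from clusters of size $m$ perturbs each fitted linear predictor systematically by order $1/m$. In the chain of Example 2, these perturbations can add up over about $m_2^{1/2}$ links before the penalty stops them, which gives part (a). In part (b), observations join two clusters of one tier to one cluster of the next, so the error doubles from tier to tier. With only two sets, the score equations are those of an electrical network, and the accumulated error is controlled by Lemma S3.

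## 4 A Penalty Proportional to Cluster Size

Theorem 4(a) reflects the choice of penalty rather than a lack of information. The true variances penalize the large clusters too lightly to resist bias that comes from the small ones. This suggests taking

$$
\lambda_j=m_j/m\qquad(j=1,\ldots,J), \tag{2}
$$

which requires no variance estimates. Define $\hat\sigma_j^2=n_j^{-1}\|\hat b_j\|^2$.

**Theorem 5.** *Let $J\ge2$. Under Conditions (C1)–(C3), the maximizer of (1) with penalties (2) satisfies*

$$
\|\hat\beta-\beta_0\|+\max_jn_j^{-1/2}\|\hat b_j-b_{0j}\|+\max_j|\hat\sigma_j-\sigma_j|=O_p(m^{-1/2}).
$$

The condition $m_2=o(m^2)$ is no longer needed. We do not claim that this estimator is efficient, or that it repairs the failure in Theorem 4(b).

## 5 Selection Consistency

A candidate model $\mathcal M$ consists of some columns of $X$ and some of the $J$ sets, with $|\mathcal M|$ terms in all. The true model $\mathcal M_0$ consists of those with $\beta_{0k}\ne0$ or $\sigma_j>0$. From one fit of the full model with penalties (2), define the Wald-type criterion

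$$
{\rm IC}(\mathcal M)=m\sum_{k\notin\mathcal M}\hat\beta_k^2+m\sum_{j\notin\mathcal M}\hat\sigma_j^2+|\mathcal M|\log m .
$$

**Corollary 1.** *Under Conditions (C1)–(C3), the minimizer $\hat{\mathcal M}$ of IC satisfies ${\rm pr}(\hat{\mathcal M}=\mathcal M_0)\to1$.*

Indeed, a term is retained when its squared estimate exceeds $m^{-1}\log m$. By Theorem 5 this square is $O_p(m^{-1})$ for a null term, and has a positive limit otherwise.

Our results do not cover random slopes, working variances estimated from the data, or cluster sizes below those in (C3).

## Supplementary Material

### S1 Preliminaries

Write $M=(X,Z)$, with rows $M_i^\top$, and $\theta=(\beta^\top,b^\top)^\top$. For a cluster $u$ of set $j$, put $m_u=m_j$ and $\lambda_u=\lambda_j$. Let $\Lambda$ be diagonal with entry $0$ for each fixed effect and $\lambda_u$ for cluster $u$. We drop its zero block when it acts on vectors indexed by clusters. The score equation is

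$$
M^\top\{\mu(M\hat\theta)-y\}+\Lambda\hat\theta=0.
$$

Put $\varepsilon=y-\mu(\eta)$, $B=Zb_0$, $w_i=\mu'(\eta_i)$, $W={\rm diag}(w_i)$, and

$$
H=M^\top WM+\Lambda,\qquad h_i=M_i^\top H^{-1}M_i,\qquad h=\max_ih_i .
$$

The nonrandom versions with $b_0=0$ are $w_i^0$, $W_0$, $H_0$ and $h_i^0$. In both families $|\mu''|\le\mu'$ and $|\mu'''|\le\mu'$, so

$$
e^{-|t|}\le\mu'(s+t)/\mu'(s)\le e^{|t|}. \tag{S1}
$$

The positive quantities $c$, $C$ and $\kappa$ may change between occurrences. Under (C3), $\kappa\log N/m\to0$ always. Nonrandom linear forms in $b_0$ are sub-Gaussian, with parameter at most a constant times their variance.

Condition (C1) gives $m_2\le Kn_1$, and so $n_j\ge m/K$ for all $j$. In (C2), bounding $\gamma_3$, $\gamma_2$ and $\gamma_1$ in turn gives

$$
\|X\gamma\|^2\ge cN\|\gamma\|^2,\qquad\|(I-P_1)X\gamma\|^2\ge cN(\|\gamma_2\|^2+\|\gamma_3\|^2). \tag{S2}
$$

**Lemma S1.** *Assume (C1)–(C3) and $\min_j\lambda_j\ge c$. There is an event $\mathcal E$, determined by $b_0$ and with probability tending to one, on which $\max_ue^{|b_{0u}|}\le\kappa$ and*

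$$
(H^{-1})_{kk}\le C/m,\qquad(H^{-1})_{uu}\le Ce^{|b_{0u}|}/m
$$

*for every fixed effect $k$ and cluster $u$. In particular $h_i\le Cm^{-1}\sum_{u\ni i}e^{|b_{0u}|}$. The diagonal entries of $H_0^{-1}$ are at most $C/m$. The same constants serve if the effects are multiplied by any $\sigma\le1$.*

*Proof.* The bound on $\max_u|b_{0u}|$ is standard. Fix a small $\epsilon>0$, and choose $K_0$ with ${\rm pr}(|b_{0u}|>K_0)\le\epsilon$ for all $u$. Call $u$ bad if $|b_{0u}|>K_0$. Since $\sum_{u'\ne u}|u\cap u'|^2\le JKm_u$, Hoeffding's inequality and a union bound give the following with probability tending to one: in every cluster $u$, at most $2J\epsilon m_u$ observations lie in a bad cluster other than $u$. Summing over the first two sets, at most $4J\epsilon N$ observations lie in any bad cluster.

Take $\Delta=(\gamma,\delta)$ with $\Delta^\top H\Delta=1$, so that $\|\delta\|\le C$. Outside the bad clusters $w_i\ge c$. For small $\epsilon$, summing over those observations and using (S2) gives

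$$
cN\|\gamma\|^2\le C+2\|Z\delta\|^2\le Cm_1 .
$$

Thus $\|\gamma\|^2\le C/n_1\le C/m$. Next, for $i\in u$,

$$
\delta_u=(M\Delta)_i-(X\gamma)_i-\sum_{u'\ni i,\,u'\ne u}\delta_{u'}. \tag{S3}
$$

Average this over the observations of $u$ that lie in no other bad cluster. There are at least $m_u/2$ of them, and each has $w_i\ge ce^{-|b_{0u}|}$. Cauchy–Schwarz gives $\delta_u^2\le Ce^{|b_{0u}|}/m$. Maximizing over $\Delta$ gives the bounds on $H^{-1}$. The argument for $H_0$ is the same, with no bad clusters. ∎

### S2 Proofs of Theorems 1 and 2

We first show that a modified estimator concentrates around its conditional mean, and then bound that mean by a network argument.

Let $\tilde\mu_i(t)=\mu(\eta_i+t)-\mu(\eta_i)$ for $|t|\le1$, continued by its tangent lines outside this interval. By (S1), $w_i/e\le\tilde\mu_i'\le ew_i$, and $\tilde\mu_i'$ is Lipschitz with constant $ew_i$. By strong convexity,

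$$
M^\top\{\tilde\mu(M\Delta)-\varepsilon\}+\Lambda(\theta_0+\Delta)=0 \tag{S4}
$$

has a unique solution $\tilde\Delta(y)$. If $\|M\tilde\Delta\|_\infty\le1$, then $\theta_0+\tilde\Delta$ solves the score equation and equals $\hat\theta$. Put $\bar\Delta=E(\tilde\Delta\mid b_0)$ and $|v|_*^2=v^\top H^{-1}v$.

**Lemma S2.** *For any design with $H$ positive definite and $h\le e^{-3}$, any vector $v$ and any $0<t\le1/h$,*

$$
{\rm pr}\{|v^\top(\tilde\Delta-\bar\Delta)|>Ct^{1/2}|v|_*\mid b_0\}\le2e^{-t}.
$$

*Moreover, for some $\tilde w_i\in[w_i/e,ew_i]$ and $|q_i|\le Cw_ih_i$,*

$$
(M^\top\tilde WM+\Lambda)\bar\Delta=-M^\top q-\Lambda\theta_0. \tag{S5}
$$

*Proof.* Fix $y$. Let $D_l$ be the change in $\tilde\Delta$ when $y_l$ is flipped, in the Bernoulli case, or increased by one, in the Poisson case. Subtracting two copies of (S4) gives $H_lD_l=\pm M_l$ for a symmetric $H_l\succeq H/e$. Hence $D_l^\top HD_l\le e^2h$, and

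$$
\sum_iw_i(M_i^\top D_l)^2\le e^2h,\qquad|v^\top D_l|\le eh^{1/2}|v|_*. \tag{S6}
$$

Let $H_y\succeq H/e$ be the Jacobian of (S4) at $\tilde\Delta(y)$. Put $g=MH_y^{-1}v$, so that $\sum_iw_ig_i^2\le e^2|v|_*^2$. Taylor expansion gives

$$
v^\top D_l=\pm g_l-\sum_ig_i\pi_{li},\qquad|\pi_{li}|\le(e/2)w_i(M_i^\top D_l)^2 .
$$

Let $V(v)=\sum_lw_l(v^\top D_l)^2$ and $V_*=\max_iV(M_i)$. By Cauchy–Schwarz and (S6),

$$
\sum_lw_l\Big(\sum_ig_i\pi_{li}\Big)^2\le\frac{e^4h}4\sum_iw_ig_i^2V(M_i).
$$

Therefore $V(v)^{1/2}\le e|v|_*\{1+e^2(hV_*)^{1/2}/2\}$. Taking $v=M_i$ and using $h\le e^{-3}$ gives $V_*\le4e^2h$. Substituting back, $V(v)\le4e^2|v|_*^2$ for every $y$.

Suppose a function $\Phi(y)$ has increments $\partial_l\Phi$, under the same changes of $y_l$, bounded in absolute value by one. Then

$$
{\rm Ent}(e^\Phi)\le3E\Big\{e^\Phi\sum_lw_l(\partial_l\Phi)^2\Big\},
$$

where ${\rm Ent}(F)=E(F\log F)-E(F)\log E(F)$. By tensorization it suffices to check this for one variable. For a Bernoulli variable it follows from ${\rm Ent}(e^\Phi)\le{\rm cov}(\Phi,e^\Phi)$. For a Poisson variable with mean $w$ it follows from ${\rm Ent}(F)\le wE\{(\partial F)^2/F\}$ (Bobkov and Ledoux, 1998).

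Apply this to $\Phi=sv^\top\tilde\Delta$ and integrate in $s$, as in Herbst's argument. We obtain

$$
\log E\big[\exp\{sv^\top(\tilde\Delta-\bar\Delta)\}\mid b_0\big]\le12e^2s^2|v|_*^2,\qquad|s|\le(eh^{1/2}|v|_*)^{-1}.
$$

This gives the tail bound, and also ${\rm var}(M_i^\top\tilde\Delta\mid b_0)\le Ch_i$. Hence $q_i=E\{\tilde\mu_i(M_i^\top\tilde\Delta)\mid b_0\}-\tilde\mu_i(M_i^\top\bar\Delta)$ satisfies $|q_i|\le Cw_ih_i$. Write $\tilde\mu_i(M_i^\top\bar\Delta)=\tilde w_iM_i^\top\bar\Delta$ and take expectations in (S4) to get (S5). ∎

When $J=2$, reversing the signs of the second set turns $Z$ into the incidence matrix of a multigraph. Its vertices are the clusters and its edges are the observations. In these coordinates $\mathcal L=Z^\top\tilde WZ$ is a graph Laplacian. Let $T=(\mathcal L+\Lambda)^{-1}$. The next proof uses exponential test functions, a device familiar from heat kernel bounds (Davies, 1987).

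**Lemma S3.** *In these coordinates, with constants depending only on $\lambda_1$ and $\lambda_2$, the following hold.*

*(i) $\|Tg\|_\infty\le C\|g\|_\infty$.*

*(ii) Suppose $\alpha\log N\le1$ and $|q_i|\le\alpha\tilde w_i$. Suppose also that $q_i^2/\tilde w_i\le\pi_{iu}+\pi_{iu'}$ for each edge $i$ with ends $u,u'$, where $\pi_{iu}\ge0$ and $\sum_{i\in u}\pi_{iu}\le\alpha$ for all $u$. Then $\|TZ^\top q\|_\infty\le C(\alpha\log N)^{1/2}$.*

*(iii) If $s>0$ and $\pm s\,{\rm diag}(g)\preceq\mathcal L+(\log N)I$, then $\|Tg\|_\infty\le Cs^{-1}\log N$.*

*Proof.* Part (i) follows by evaluating $(\mathcal L+\Lambda)r=g$ at the largest and smallest coordinates of $r$.

For the other parts, put $\phi_u=e^{sr_u}$. We use the implication

$$
\sum_u\lambda_u(r_u-t)\phi_u\le0\quad\Longrightarrow\quad\max_ur_u\le t+Cs^{-1}\log N. \tag{S7}
$$

To prove it, set $z_u=s(r_u-t)$. Then $\sum_u\lambda_uz_ue^{z_u}\le0$, and each term is at least $-\lambda_u/e$. So $z_ue^{z_u}\le CN$ for all $u$.

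For (ii), let $r=TZ^\top q$ and $s=(\log N/\alpha)^{1/2}$, so that $s\alpha\le1$. Multiplying the equation for $r$ by $\phi^\top$ gives

$$
\sum_u\lambda_ur_u\phi_u=\sum_i\{q_i-\tilde w_i(Zr)_i\}(Z\phi)_i .
$$

A term on the right is positive only if $(Zr)_i$ lies between $0$ and $q_i/\tilde w_i$. It is then at most $es(q_i^2/\tilde w_i)\min(\phi_u,\phi_{u'})$. The sum is therefore at most $es\alpha\sum_u\phi_u$. Apply (S7) with $t=Cs\alpha$, and repeat with $-q$.

For (iii), let $r=Tg$. Since $(Zr)_i(Z\phi)_i\ge4s^{-1}(Z\phi^{1/2})_i^2$,

$$
\sum_u\lambda_ur_u\phi_u\le(\phi^{1/2})^\top\{{\rm diag}(g)-4s^{-1}\mathcal L\}\phi^{1/2}\le s^{-1}\log N\sum_u\phi_u .
$$

Apply (S7), and repeat with $-g$. ∎

Parts (i) and (ii) are unaffected by the change of signs.

*Proof of Theorem 1.* Work on $\mathcal E$, where $h\le\kappa/m$ and $\kappa^{-1}\le w_i\le\kappa$. In (S5) we have $\|q\|_\infty\le\kappa/m$ and $M^\top\tilde WM+\Lambda\succeq H_0/\kappa$. By independence and Lemma S1, $E(\theta_0^\top\Lambda H_0^{-1}\Lambda\theta_0)\le Cp_R/m\le CN/m^2$. Multiplying (S5) by $\bar\Delta^\top$, with $\bar\Delta=(\gamma,\delta)$, therefore gives

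$$
\|M\bar\Delta\|^2+\|\delta\|^2=O_p(\kappa N/m^2).
$$

Applying $I-P_Z$ to $M\bar\Delta$ gives $\gamma_3=O_p(\kappa/m)$. Since $\|Z_2\delta_2\|^2=m\|\delta_2\|^2$, applying $I-P_1$ gives $\gamma_2=O_p(\kappa m^{-1/2})$. It follows that $\|A_1\gamma_1+\delta_1\|^2=O_p(\kappa n_1/m)$. The $X_1$ and $Z_1$ blocks of (S5) imply $A_1^\top(\delta_1+b_{01})=0$, and $A_1^\top b_{01}=O_p(n_1^{1/2})$. Hence $\gamma_1=O_p(\kappa m^{-1/2})$. We can thus write $X_1\gamma_1+X_2\gamma_2=Z\delta^*$ with $\|\delta^*\|_\infty=O_p(\kappa m^{-1/2})$.

Next we spread the penalty term over the observations. Define

$$
v=\lambda_1m_1^{-1}Z_1b_{01}+\lambda_2m_2^{-1}(I-P_1)Z_2b_{02}.
$$

Then $\|v\|_\infty\le\kappa/m$ and $Z^\top v=\Lambda b_0+g$, where $g_1=0$ and

$$
g_2=\lambda_1m_1^{-1}Z_2^\top Z_1b_{01}-\lambda_2m_2^{-1}Z_2^\top P_1Z_2b_{02}.
$$

By (C1), the entries of $m_1^{-1}Z_2^\top Z_1b_{01}$ and of $P_1Z_2b_{02}$ have variance at most $C/m$. So $\|g\|_\infty=O_p\{(\log N/m)^{1/2}\}$.

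The $Z$ block of (S5) now reads

$$
\delta+\delta^*=-TZ^\top q^*+T(\Lambda\delta^*+g),\qquad q^*=q+\tilde WX_3\gamma_3+v,
$$

where $\|q^*\|_\infty=O_p(\kappa/m)$. Assign all of $q_i^{*2}/\tilde w_i$ to the end of edge $i$ in the second set, which has degree $m$. Lemma S3(ii) then applies with $\alpha=O_p(\kappa/m)$. Together with part (i), it gives $\|\bar\Delta\|_\infty=O_p\{\kappa(\log N/m)^{1/2}\}$.

Lemma S2 with $t=2\log N$ gives the same bound for $\|\tilde\Delta-\bar\Delta\|_\infty$. Thus $\|M\tilde\Delta\|_\infty=o_p(1)$, and $\hat\theta=\theta_0+\tilde\Delta$ with probability tending to one. ∎

*Proof of Theorem 2.* Use the reversed signs, which change neither $R$ nor the independence, centring and boundedness of the effects. Here $M=Z$ and $c\le w_i\le C$. So $h$ and the diagonal entries of $\Gamma=H^{-1}$ are at most $CR$. By (S5), $\bar\Delta=-TZ^\top q-T\Lambda b_0$.

For the first term we use the identity behind the theorem of Foster (1949) on effective resistances. For an edge $i$ with ends $u,u'$, put $h_{iu}=\Gamma_{uu}-\Gamma_{uu'}$. This is nonnegative by the maximum principle, and

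$$
h_i=h_{iu}+h_{iu'},\qquad\sum_{i\in u}w_ih_{iu}=1-\lambda_u\Gamma_{uu}\le1 .
$$

Since $q_i^2/\tilde w_i\le Chw_ih_i$, Lemma S3(ii) applies with $\pi_{iu}=Chw_ih_{iu}$ and $\alpha=Ch$. Hence $\|TZ^\top q\|_\infty\le C(R\log N)^{1/2}$.

For the second term we use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). It states that if $Y_u$ are independent centred symmetric matrices of order $n$, and $Y_u^2\preceq S_u^2$ for nonrandom symmetric $S_u$, then

$$
{\rm pr}\Big(\Big\|\sum_uY_u\Big\|>t\Big)\le2n\exp\Big(-\frac{t^2}{8\|\sum_uS_u^2\|}\Big).
$$

Let $\Omega=Z^\top Z+(\log N)I$, and let $\omega_u$ be column $u$ of $\Omega^{-1/2}$. Then $\sum_u(\omega_u\omega_u^\top)^2\preceq R\Omega^{-1}\preceq(R/\log N)I$. Taking $Y_u=\lambda_ub_{0u}\omega_u\omega_u^\top$ shows that $\pm{\rm diag}(\Lambda b_0)\preceq CR^{1/2}\Omega$ with probability tending to one. Lemma S3(iii) with $s=cR^{-1/2}$ gives $\|T\Lambda b_0\|_\infty\le CR^{1/2}\log N$.

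Finally, Lemma S2 gives $\|\tilde\Delta-\bar\Delta\|_\infty=O_p\{(R\log N)^{1/2}\}$. All these bounds tend to zero, so $\hat b=b_0+\tilde\Delta$ with probability tending to one. ∎

### S3 Proofs of Theorems 3 and 5

*Proof of Theorem 3.* Define the linear terms

$$
\Delta^\varepsilon=H^{-1}M^\top\varepsilon,\qquad\Delta^b=-H_0^{-1}\Lambda\theta_0,\qquad\xi=M\Delta^\varepsilon,\qquad f=M\Delta^b .
$$

Given $b_0$ in $\mathcal E$, the covariance of $\Delta^\varepsilon$ is at most $H^{-1}$, and every entry of $H^{-1}M^\top$ is at most $\kappa/m$ in absolute value. Each coordinate of $\Delta^b$ has variance $O(1/m)$. Bernstein's inequality and sub-Gaussianity give

$$
\|\Delta^\varepsilon\|_\infty+\|\Delta^b\|_\infty=O_p\{\kappa(\log N/m)^{1/2}\}. \tag{S8}
$$

By Lemma S1, the fixed effect coordinates of both vectors are $O_p(m^{-1/2})$, as are their root mean squares over each set.

The fourth cumulant of $\varepsilon_i$ is at most $w_i$ in absolute value, so $E(\xi_i^4\mid b_0)\le(3+h)h_i^2$. With $\lambda=\max_j\lambda_j$ and $\sigma=\max_j\sigma_j$,

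$$
\sum_iE(f_i^2)\le C\lambda^2\sigma^2\sum_u(H_0^{-1})_{uu}\le C\lambda^2\sigma^2N/m^2. \tag{S9}
$$

We check that $\hat\theta$ exists when $\|\xi\|_\infty<1$. The vector $\pi=\mu(\eta)+W\xi$ then has entries in the open range of $\mu$, and $X^\top\pi=X^\top y$. Replacing $y$ by $\pi$ changes (1) only by a linear function of $b$. Hence (1), which is strictly concave, tends to $-\infty$ as $\|\theta\|\to\infty$.

Write $\hat\theta=\theta_0+\Delta^\varepsilon+\Delta^b+r$, with $r=(\gamma,\delta)$, and put $\rho=Mr$. The score equation becomes

$$
M^\top F+\Lambda r=0,\qquad F=\mu(\eta+\xi+f+\rho)-\mu(\eta+\xi+f)+q, \tag{S10}
$$

where now $q=\mu(\eta+\xi+f)-\mu(\eta)-W\xi-W_0f$. With probability tending to one, $\|\xi+f\|_\infty\le1$, and then

$$
|q_i|\le|w_i-w_i^0||f_i|+Cw_i(\xi_i^2+f_i^2),\qquad\rho_i(F_i-q_i)\ge e^{-2}w_i\min(\rho_i^2,|\rho_i|).
$$

By (S8), $\max_i|q_i|/w_i=o_p(1)$. So, with probability tending to one, for all $i$,

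$$
|q_i\rho_i|\le\tfrac12e^{-2}w_i\min(\rho_i^2,|\rho_i|)+Cq_i^2/w_i .
$$

Multiplying (S10) by $r^\top$ now gives, with probability tending to one,

$$
\sum_iw_i\min(\rho_i^2,|\rho_i|)+\delta^\top\Lambda\delta\le C\,\Xi, \tag{S11}
$$

where $\Xi=1_{\mathcal E}\sum_i\{(w_i-w_i^0)^2f_i^2/w_i+w_i(\xi_i^4+f_i^4)\}$. We have $|w_i-w_i^0|\le C|B_i|e^{|B_i|}$, and all moments of $e^{|b_{0u}|}$ are finite. Hölder's inequality, Lemma S1 and (S9) therefore give

$$
E(\Xi)\le C\{1+\lambda^2\sigma^4+o(1)\}N/m^2. \tag{S12}
$$

Since $\sum_iw_i^{-1}=O_p(N)$, Cauchy–Schwarz shows that the terms with $|\rho_i|\le1$ contribute $O_p(N/m)$ to $\|\rho\|_1$. The others contribute $O_p(\kappa N/m^2)$. Thus

$$
\|\rho\|_1=O_p(N/m),\qquad\|Z_j\delta_j\|_1\le(Nm_j)^{1/2}\|\delta_j\|=O_p\{N(m_j/\lambda_j)^{1/2}/m\}. \tag{S13}
$$

Put $\alpha_N=m_2^{1/2}/m$. By (S13), $\|X\gamma+Z_1\delta_1\|_1=O_p(N\alpha_N)$. Apply $I-P_1$, which has norm at most two on $\ell_1$, and use (S2) together with $\|v\|_1\ge\|v\|^2/\|v\|_\infty$. This gives $\gamma_2,\gamma_3=O_p(\alpha_N)$, and so $\|A_1\gamma_1+\delta_1\|_1=O_p(n_1\alpha_N)$. The $X_1$ and $Z_1$ blocks of (S10) imply

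$$
A_1^\top\delta_1=0. \tag{S14}
$$

Hence $\gamma_1=O_p(\alpha_N)$ and $\|\delta_1\|_1=O_p(n_1\alpha_N)$. For $j\ge2$, (S13) gives $\|\delta_j\|_1=O_p(n_j\alpha_N)$. Since $\alpha_N\ge m^{-1/2}$, the first assertion follows.

For the second, average (S3), applied to $r$, over $i\in u$. By (S11),

$$
|\delta_u|\le(\kappa\Xi/m)^{1/2}+\kappa\Xi/m+C\|\gamma\|+Cm^{-1/2}\|\delta\| .
$$

Now use (S8), (S12) and $\alpha_N^2\le KN/m^3$. ∎

*Proof of Theorem 5.* Since $\lambda_j\ge1$, Lemma S1, the bounds on $\Delta^\varepsilon$ and $\xi$, and the existence argument still apply. Let $P_X$ project onto the columns of $X$, and put $v=(I-P_X)B/m$. Then $X^\top v=0$ and $Z^\top v=\Lambda b_0+g$, where

$$
mg=\{Z^\top Z-{\rm diag}(Z^\top Z)\}b_0-Z^\top P_XB .
$$

Entry $u$ of the first term has variance at most $Cm_u$. Also $E\|P_XB\|^2\le Cm_1\le CN/m$, and $\|\Lambda^{-1/2}Z^\top\|^2\le Jm$. Hence $g^\top\Lambda^{-1}g=O_p(N/m^2)$. By (S2), $\|P_XB\|_\infty\le CN^{-1/2}\|P_XB\|=o_p(1)$. So $\sum_iv_i^2/w_i=O_p(N/m^2)$ and $\max_i|v_i|/w_i=o_p(1)$.

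Write $\hat\theta=\theta_0+\Delta^\varepsilon+r$, with $r=(\gamma,\delta)$ and $\rho=Mr$. The score equation becomes

$$
M^\top\{\mu(\eta+\xi+\rho)-\mu(\eta+\xi)+q\}+\Lambda r=(0,g^\top)^\top,
$$

where $q=\mu(\eta+\xi)-\mu(\eta)-W\xi+v$. When $\|\xi\|_\infty\le1$, we have $|q_i|\le Cw_i\xi_i^2+|v_i|$. Multiply by $r^\top$ and use $2g^\top\delta\le\delta^\top\Lambda\delta+g^\top\Lambda^{-1}g$. As before, the left side of (S11) is $O_p(N/m^2)$, and (S13) follows.

Now $m_j/\lambda_j=m$ for every $j$. Therefore $n_j^{-1}\|\delta_j\|^2=O_p(1/m)$ and $\|X\gamma\|_1=O_p(Nm^{-1/2})$, so $\gamma=O_p(m^{-1/2})$ by (S2). The claim for $\hat\sigma_j$ follows because $n_j^{-1/2}\|b_{0j}\|=\sigma_j+O_p(n_j^{-1/2})$ and $n_j\ge m/K$. ∎

### S4 Proof of Theorem 4

Here $\mu$ is the logistic function. Choose $0<\tau_1<\tau_2$ with $\tau_1\mu'(\tau_1)=\tau_2\mu'(\tau_2)$, which is possible because $t\mu'(t)$ vanishes at zero and at infinity. Since $\mu''(t)=-\mu'(t)\tanh(t/2)$ and $\tanh(t/2)/t$ is strictly decreasing for $t>0$, we have $\mu''(\tau_1)\ne\mu''(\tau_2)$. Put $\bar w=\{\mu'(\tau_1)+\mu'(\tau_2)\}/2$.

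Both examples are *paired designs*, defined as follows. The observations form cells of two, and the two members of a cell lie in the same clusters. Each cell has a sign $\zeta$, and we write $\zeta_i$ for the sign of the cell containing $i$. A covariate $x$ takes the values $\zeta\tau_1$ and $-\zeta\tau_2$ in the cell. We take $X=(Z_1A_1,x)$, with true coefficient one for $x$ and zero otherwise.

The column $X_3=x$ satisfies (C2), because the columns of $Z$ are constant on cells. Also $w_i^0x_i$ sums to zero over each cell.

We keep the notation of the proof of Theorem 3, and put $\rho^\circ=Z_1A_1\gamma_1+Z\delta$. On each cell, $\rho^\circ$ is the average of $\rho$ with weights $w_i^0$. Hence $\|\rho^\circ\|_1=O_p(N/m)$.

**Lemma S4.** *Consider paired designs satisfying (C1)–(C3), with random effects as in Theorem 4 and $\lambda=\sigma^{-2}$. Let $\psi$ be nonrandom, and suppose $p=Z\psi$ satisfies $\|p\|_\infty\le7$ and $\sum_i\zeta_ip_i\ge N$. If $\sigma$ is small enough, then for some $c>0$,*

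$$
\liminf{\rm pr}\big(|\bar wp^\top\rho^\circ+\lambda\psi^\top\delta|\ge cN/m\big)>0 .
$$

*Proof.* In this proof $c$ and $C$ do not depend on $\sigma\le1$, and limits are taken with $\sigma$ fixed. Note that $\lambda^2\sigma^4=1$ in (S12).

*Step 1: expansion.* Write

$$
F_i=w_i^0\rho_i+\mu''(x_i)(B_if_i+\xi_i^2/2)+e_i .
$$

The derivatives of $\mu$ are bounded, so Taylor expansion bounds $|e_i|$ by a constant times

$$
\min(\rho_i^2,|\rho_i|)+\min(|\rho_i|,1)(|B_i|+|\xi_i|+|f_i|)+B_i^2|f_i|+|B_i|\xi_i^2+|\xi_if_i|+f_i^2+|\xi_i+f_i|^3 .
$$

By (S8)–(S12) and $\sum_i\xi_i^2=O_p(N/m)$, the terms without $B_i$ sum to $o_p(N/m)$. With probability tending to one, those with $B_i$ sum to at most

$$
C\,\Xi^{1/2}\Big(\sum_iB_i^2/w_i\Big)^{1/2}+1_{\mathcal E}\sum_i(B_i^2|f_i|+|B_i|\xi_i^2).
$$

By (S9), (S12) and Lemma S1, this has expectation at most $\{C\sigma+o(1)\}N/m$.

Equation (S10) gives $p^\top F+\lambda\psi^\top\delta=0$, and $p^\top W_0\rho=\bar wp^\top\rho^\circ$. Therefore

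$$
\Big|\frac mN(\bar wp^\top\rho^\circ+\lambda\psi^\top\delta)+S\Big|\le U+o_p(1), \tag{S15}
$$

where $U\ge0$, $E(U)\le C\sigma+o(1)$, and

$$
S=1_{\mathcal E}\,\frac mN\sum_ip_i\mu''(x_i)(B_if_i+\xi_i^2/2).
$$

Minkowski's inequality, (S9) and the fourth moment bound for $\xi_i$ give $E(S^2)\le C$.

*Step 2: the leverages.* Let $\Pi=W^{1/2}MH^{-1}M^\top W^{1/2}$. Then $0\preceq\Pi\preceq I$, $\Pi_{ii}=w_ih_i$ and $(\Pi^2)_{ii}=w_iE(\xi_i^2\mid b_0)$. Put $W_u=\sum_{i\in u}w_i$. Let $\phi_u=W_u^{-1/2}W^{1/2}1_u$, where $1_u$ is the indicator of $u$, and let $\Pi_*=\sum_u\phi_u\phi_u^\top$.

On $\mathcal E$, Condition (C1) gives ${\rm tr}(\Pi_*^2)\le p_R(1+\kappa/m)$. Also

$$
\phi_u^\top\Pi\phi_u=\max_\Delta(2\phi_u^\top W^{1/2}M\Delta-\Delta^\top H\Delta)\ge\frac{W_u}{W_u+\lambda},
$$

by restricting $\Delta$ to coordinate $u$. Since ${\rm tr}(\Pi^2)\le p_F+p_R$ and $p_R\ge m/K$, it follows that $\|\Pi-\Pi_*\|_F^2\le\kappa p_R/m$.

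The difference $\Pi-\Pi_*$ has rank at most $p_F+p_R$, so its nuclear norm is at most $\kappa p_Rm^{-1/2}$. The same bound holds for $\Pi-\Pi^2\succeq0$, whose trace is at most $p_F+p_R-{\rm tr}(\Pi)$, because ${\rm tr}(\Pi_*)=p_R$. The nuclear norm bounds the sum of the absolute diagonal entries. Hence, uniformly on $\mathcal E$,

$$
\sum_i\Big|h_i-\sum_{u\ni i}W_u^{-1}\Big|+\sum_i\Big|E(\xi_i^2\mid b_0)-\sum_{u\ni i}W_u^{-1}\Big|=o(N/m). \tag{S16}
$$

*Step 3: the mean of $S$.* Put $\bar h=\bar w^{-1}\sum_jm_j^{-1}$. By (S1) and Jensen's inequality, $|m_u\bar w/W_u-1|$ is at most the $w_i^0$-weighted average of $e^{|B_i|}-1$ over $u$. This has mean at most $C\sigma$. So (S16) gives

$$
\sum_i|E(1_{\mathcal E}\xi_i^2)-\bar h|\le\{C\sigma+o(1)\}N/m .
$$

Since $\lambda\sigma^2=1$, we have $E(B_if_i)=-h_i^0+\sum_{k\le p_F}X_{ik}(MH_0^{-1})_{ik}$. By Lemma S1, each column of $MH_0^{-1}$ has squared norm at most $C/m$, and so has $\ell_1$ norm $o(N/m)$. Applying (S16) with $b_0=0$ gives

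$$
\sum_i|E(B_if_i)+\bar h|=o(N/m).
$$

Inserting $1_{\mathcal E}$ here has a negligible effect, by the second moment bound of Step 1. As $\mu''$ is odd, we conclude that

$$
\Big|E(S)+\frac{m\bar h}4\{\mu''(\tau_1)-\mu''(\tau_2)\}\frac1N\sum_i\zeta_ip_i\Big|\le C\sigma+o(1).
$$

Thus $|E(S)|\ge c$ for small $\sigma$ and large $N$. The Paley–Zygmund inequality gives ${\rm pr}(|S|\ge c/2)\ge c'$, where $c'>0$ does not depend on $\sigma$. Markov's inequality gives ${\rm pr}(U>c/8)\le C\sigma+o(1)$. For small $\sigma$, (S15) yields the result. ∎

*Adding sets.* We construct the examples for $J=3$ and add further sets, one at a time, as follows. Match the cells in pairs, and call each matched pair a block. Join two blocks if some existing cluster meets both. This graph has maximum degree at most $2\sum_jm_j$, which is $o(N/m)$ in both examples.

A graph with maximum degree less than $n$ has a proper $n$-colouring whose classes differ in size by at most one (Hajnal and Szemerédi, 1970). Take $n=N/m$, and use the classes as the clusters of a new set. In both examples $4$ divides $m$, so each new cluster has exactly $m$ observations. It shares at most four with any other cluster. We put $\psi=0$ on the new sets.

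*Proof of (a).* Let $L\to\infty$ through multiples of $4$, and let $d$ be a prime in $[c_0L^2/2,c_0L^2]$. Take groups $U_0,\ldots,U_{L-1}$ of clusters, each indexed by $\mathbb Z_d$. The even groups form set 1 and the odd groups form set 2. Set 3 is indexed by $\mathbb Z_d^2$.

For each $k$ and each $(s,t)\in\mathbb Z_d^2$, create one cell of type $k$. It lies in cluster $(s,t)$ of set 3, cluster $s+kt$ of $U_k$, and cluster $s+k't$ of $U_{k'}$, where $k'=(k+1)\bmod L$. Since $d>L$ for large $L$, each pair in $U_k\times U_{k'}$ meets in exactly one cell. Condition (C1) holds with $K=4$ and

$$
m_1=m_2=4d,\qquad m=2L,\qquad N=2Ld^2,\qquad n_1=n_2=Ld/2 .
$$

In particular $m_2\le c_0m^2$ and $m\asymp N^{1/5}$.

Let $\chi_1$ and $\chi_2$ be the vectors on sets 1 and 2 that equal $\cos(2\pi k/L)$ on $U_k$. Take $A_1=(1,\chi_1)$, so that $A_1^\top A_1=n_1{\rm diag}(1,1/2)$ and (C2) holds. Put $\psi=L(\chi_1,-\chi_2,0)$ and $\psi^+=(\chi_1,\chi_2,0)$. On cells of type $k$,

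$$
p=Z\psi=(-1)^kL\big[\cos(2\pi k/L)-\cos\{2\pi(k+1)/L\}\big].
$$

Thus $\|p\|_\infty\le2\pi$ and $\|p\|_1=4N$. Choose $\zeta_i={\rm sign}(p_i)$, so that Lemma S4 applies.

Both $Z\psi$ and $Z\psi^+$ take opposite values on types $k$ and $k+L/2$. We match cells of these types when adding sets. Both vectors then sum to zero over every cluster of every set $j\ge3$, and

$$
Z^\top Z\psi=\nu_-\psi,\qquad Z^\top Z\psi^+=\nu_+\psi^+,\qquad\nu_\pm=4d\{1\pm\cos(2\pi/L)\}.
$$

Note that $\nu_-$ is bounded.

Let $\gamma_\chi$ be the coordinate of $\gamma$ for the covariate $Z_1\chi_1$. Put $t_1=\chi_1^\top(A_1\gamma_1+\delta_1)/n_1$ and $t_2=\chi_2^\top\delta_2/n_1$. By (S14), $\chi_1^\top\delta_1=0$ and $t_1=\gamma_\chi/2$. Therefore

$$
\bar wp^\top\rho^\circ+\lambda\psi^\top\delta=Ln_1\{\bar w\nu_-(t_1-t_2)-\lambda t_2\}.
$$

Since $Ln_1\asymp d^2=N/m$, Lemma S4 shows that $|t_1|+|t_2|\ge c$ with probability bounded away from zero. On the other hand,

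$$
\nu_+n_1|t_1+t_2|=|(Z\psi^+)^\top\rho^\circ|\le2\|\rho^\circ\|_1=O_p(N/m).
$$

As $\nu_+n_1\asymp N$, we have $t_1+t_2=o_p(1)$. So $|\gamma_\chi|\ge c$ with probability bounded away from zero. By (S8), the estimated coefficient of $Z_1\chi_1$ is $\gamma_\chi+o_p(1)$, while its true value is zero. ∎

*Proof of (b).* Let $Q\to\infty$ and $d=2^{Q+l_0}$, where the fixed integer $l_0\ge0$ satisfies $2^{-l_0}\le c_0$. Each of the three sets has tiers $0,\ldots,Q$. Tier $k$ of each set is indexed by $\mathbb Z_{d_k}$, where $d_k=4d\,2^{Q-k}$ for $k<Q$ and $d_Q=2d$. The cells are as follows.

- **Type 0.** For $s\in\mathbb Z_{d_0}$ and $1\le t\le d$, a cell lies in clusters $s$, $s+t$ and $s+2t$ of tier 0 of the three sets.
- **Type $k$, for $1\le k\le Q$.** For each choice of one set, each $s\in\mathbb Z_{d_{k-1}}$ and each $1\le t\le d/2$, a cell lies in clusters $s$ and $s+t$ of tier $k-1$ of the other two sets, and in cluster $(s+2t)\bmod d_k$ of tier $k$ of the chosen set.

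A cluster of tier $k<Q$ contains $d$ cells of type $k$ and $d$ cells of type $k+1$. A cluster of tier $Q$ contains $2d$ cells of type $Q$. So all clusters have size $m=4d$. Given the type and the chosen set, any two clusters of a cell determine $(s,t)$. It follows that two clusters share at most two cells, and $K=4$. Finally $N=8d^22^Q(4-3\cdot2^{-Q})$, so $N\le c_0m^3$ and $N\asymp m^3$.

Take $A_1=1$, and $\zeta=(-1)^k$ on cells of type $k$. Let $\psi$ equal

$$
\psi_k=(-1)^k(2^{k+2}/3-1)
$$

on tier $k$. Then $3\psi_0=1$ and $\psi_k+2\psi_{k-1}=(-1)^k$. So $p_i=\zeta_i$ for all $i$, and Lemma S4 applies.

On the first three sets, $Z^\top p$ vanishes except in tier $Q$, where it equals $(-1)^Q4d$. In particular, the numbers of cells of the two signs differ by $4d^2$. When adding sets, we match cells of opposite sign as far as possible. In all cases $\|Z^\top p\|_1\le Cm^2$, and so

$$
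|p^\top\rho^\circ|\le Cm^2(\|\delta\|_\infty+|\gamma_1|).
$$

Here $\gamma_1=O_p(m^{-1/2})$, by the proof of Theorem 3.

For fixed $l$, the restriction of $\psi$ to the top $l$ tiers has $\ell_1$ norm at most $Clm^2$. The rest of $\psi$ has squared Euclidean norm at most $C2^{-l}m^3$. Hence

$$
m^{-2}|\bar wp^\top\rho^\circ+\lambda\psi^\top\delta|\le C(l+1)\|\delta\|_\infty+C2^{-l/2}m^{-1/2}\|\delta\|+o_p(1).
$$

By (S11) and (S12), $m^{-1/2}\|\delta\|=O_p(1)$. By Lemma S4, the left side exceeds a positive constant with probability bounded away from zero. Choosing $l$ large enough, the same is true of $\|\delta\|_\infty$. By (S8), $\|\hat b-b_0\|_\infty=\|\delta\|_\infty+o_p(1)$, which completes the proof. ∎
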